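# Correcting infectious disease prevention trials for exposure-driven dropout using recurrent negative control infections

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure to the pathogen drives infection in a prevention trial, changes during follow-up, and is not measured. If it also drives dropout, standard estimators of prevention efficacy are biased. We show that recurrent negative control infections, recorded only while a participant remains in the trial, can remove this bias. We assume that these infections form a Poisson process given an unobserved exposure path. The law of the path and its relation to the primary outcome are unspecified.

We prove three results. First, the survivor function is identified and consistently estimable when the dropout hazard is an arbitrary, unknown, bounded function of the exposure history. No second proxy, Markov property or completeness condition is needed. Second, when the dropout hazard is additive in exposure, a closed-form weighted Kaplan–Meier estimator is root-$n$ consistent and asymptotically normal. Third, we find the minimax rate exponent for every continuous link between current exposure and dropout. For exposure paths of smoothness $s$, it is $1/2$ for an affine link, $\min\{1/k,\ ks/(2ks+k-1)\}$ for a polynomial of degree $k\ge2$, and zero for every other link. The time to the first negative control infection does not suffice even for identification.

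## 1 Background

A prevention trial rarely records how much contact each participant has with the target pathogen. It often does record other infections that spread by the same route and that the intervention does not target. Etievant et al. [1] proposed adjusting for indicators of such negative control outcomes (NCOs). Ashby et al. [2] extended the idea to a right-censored NCO event time, using bacterial sexually transmitted infections as markers of exposure to HIV-1. This work raises the question of whether NCOs can replace the missing measurement of exposure.

The question matters most when exposure affects who leaves the trial. The behaviors that put a participant at risk may also make them hard to retain, and dropout can be more frequent than the primary endpoint. Ashby et al. assume that censoring is independent of both infection times given treatment and baseline covariates. Related work on external controls also excludes dependence of censoring on unmeasured risk [3]. Without such an assumption, the primary outcome data do not identify the survivor function [4]. Inverse probability of censoring weighting would restore identification if exposure were measured [5], but substituting a noisy marker generally leaves bias.

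Existing methods for latent causes of censoring impose other requirements. Joint models for recurrent events and a terminating time use a frailty that is constant over time [6, 7, 8]. Joint models with a changing latent process specify its law [9]. The closest earlier work is Ying's proximal survival analysis [10], which builds on [11] and permits time-varying latent factors. It uses two separate sets of proxies and assumes completeness conditions and the existence of bridge processes. In a prevention trial, one may have a single stream of off-target infections. That stream is sparse, reflects an exposure process of unknown form, and is cut off by the dropout it is meant to correct.

We show that this single stream is enough, and we determine how accurately the correction can be made. In Section 2, we prove nonparametric identification, construct a root-$n$ estimator under additive dropout hazards, and classify the attainable rates for all continuous links. In Section 3, we compute the bias and the cost of removing it in an example. Section 4 discusses related ideas and limitations. Proofs are in Appendix A.

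## 2 Methods

### 2.1 Notation and Data Structure

Let $A\in\{0,1\}$ be the assigned treatment, $Y>0$ the time of primary infection, and $C>0$ the time of dropout. Scale time so that the landmark of interest is 1. Follow-up ends at $T=\min(Y,C,1)$. The indicators
$$\Delta_Y=I(Y\le C\wedge1),\qquad \Delta_C=I(C<Y,\ C\le1),\qquad \Delta_E=1-\Delta_Y-\Delta_C$$
record whether it ends by infection, dropout, or event-free completion. Write $R(t)=I(T\ge t)$, $D_Y(t)=\Delta_YI(T\le t)$ and $D_C(t)=\Delta_CI(T\le t)$.

The trial records $K\ge1$ types of NCO infection, with counting processes $N=(N_1,\dots,N_K)^\top$. We observe independent copies of
$$O=\{A,\ T,\ \Delta_Y,\ \Delta_C,\ N(\cdot\wedge T)\}.$$
No NCO data are needed after dropout or after primary infection.

Each participant also has an unobserved, measurable *exposure path* $\lambda:[0,1]\to[0,B]^K$, where $B$ is a constant. Exposure is measured on the scale of NCO incidence. Let $\Lambda(t)=\int_0^t\lambda(v)\,dv$, and let $\Lambda^t=\Lambda(\cdot\wedge t)$ denote the exposure history at time $t$. The joint law of $(\lambda,Y)$ is unrestricted.

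### 2.2 Estimand, Causal Assumptions, and Identification

As in [2], the targets are $S_a(t)=P\{Y(a)>t\}$ and the prevention efficacy $1-\{1-S_1(1)\}/\{1-S_0(1)\}$.

**Assumption 1 (Randomization).** $Y=Y(A)$, $A\perp\{Y(0),Y(1)\}$, and $0<P(A=1)<1$.

This gives $S_a(t)=P(Y>t\mid A=a)$. From now on we work within one arm of size $n$ and suppress $a$. Every unknown quantity below may differ between arms.

**Assumption 2 (NCO events are markers of exposure).** Given $(\lambda,Y,C)$, the processes $N_1,\dots,N_K$ are independent Poisson processes on $[0,T]$ with intensities $\lambda_1,\dots,\lambda_K$.

Thus an NCO event is evidence of exposure, but does not itself cause infection, dropout or a change in exposure. Because $\lambda$ is random, the observed events may be strongly clustered within participants.

**Assumption 3 (Exposure-driven dropout).** There is an unknown Borel function $g$ with values in $[0,B]$ such that, for $t\le Y\wedge1$,
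$$P(C>t\mid\lambda,Y)=\exp\Big\{-\int_0^t g(v,\Lambda^v)\,dv\Big\}.$$

This is the assumption an analyst would make if exposure were recorded [5]. It allows dependence on current exposure, since $\lambda(v)$ is the left derivative of $\Lambda^v$ at almost every $v$.

We first show that neither recurrence nor the absence of an effect of $N$ on $Y$ can simply be dropped.

**Proposition 1.** *Let $K=1$, and suppose that the dropout hazard is $\gamma\lambda(t)$ for a known $\gamma>0$. Then $S(1)$ is not identified in either of the following settings.*

*(a) Assumptions 1–3 hold, but only the first NCO event is recorded.*

*(b) All NCO events before $T$ are recorded, but $N$ may affect $Y$. That is, Assumption 2 is replaced by the requirement that $N$ be Poisson with intensity $\lambda$ on $[0,1]$ given $(\lambda,C)$.*

By part (a), no method based on a single NCO event time can be valid throughout our model. With recurrent events, the conclusion changes.

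**Theorem 1 (Identification and universal consistency).** *Under Assumptions 1–3, the law of $O$ determines $S(1)$. Moreover, there is an estimator, constructed from the data and $(K,B)$ alone, that converges in probability to $S(1)$ under every distribution satisfying these assumptions.*

The landmark is arbitrary, so the whole curve is identified. No individual's exposure can be recovered from a handful of events. What can be recovered is the population law of exposure histories, jointly with the time and reason for leaving follow-up. That law suffices for inverse probability weighting.

### 2.3 A weighted Kaplan–Meier estimator

Theorem 1 gives no rate. For inference we restrict the dropout hazard, and continue to leave the law of $(\lambda,Y)$ free.

**Assumption 4 (Additive dropout hazard).** $g(t,\Lambda^t)=\alpha(t)+\gamma^\top\lambda(t)$ for an unknown bounded function $\alpha$ and an unknown $\gamma\in\mathbb R^K$.

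Independent censoring is the case $\gamma=0$. Put $G_0(t)=\exp(-\int_0^t\alpha)$ and
$$w_\gamma(t)=\prod_{j=1}^K(1+\gamma_j)^{N_j(t-)}.$$
The probability of being retained until $t$ is $G_0(t)e^{-\gamma^\top\Lambda(t)}$, while the Poisson generating function gives $E\{w_\gamma(t)\mid\lambda\}=e^{\gamma^\top\Lambda(t)}$. The unobserved path cancels:
$$E\{R(t)w_\gamma(t)\}=G_0(t)S(t-),\qquad E\int_0^tw_\gamma\,dD_Y=-\int_0^tG_0\,dS.\tag{1}$$
In words, each NCO event of type $j$ should multiply the participant's weight by $1+\gamma_j$.

To estimate $\gamma$, we use the current NCO increment as a measurement of exposure and earlier NCO events as an instrument. Let $Z(t)\in\mathbb R^K$ be a left-continuous function of the NCO events before $t$. The default is $Z(t)=N(t-)$. Let $\mathbb P_n$ denote the sample average and $\bar Z(t)=\mathbb P_nR(t)Z(t)/\mathbb P_nR(t)$. Define
$$\hat\gamma=\Big\{\mathbb P_n\int_0^1R\,(Z-\bar Z)\,dN^\top\Big\}^{-1}\mathbb P_n\int_0^1(Z-\bar Z)\,dD_C,\tag{2}$$
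$$\hat S(t)=\prod_{v\le t}\Big\{1-\frac{\mathbb P_n\,w_{\hat\gamma}(v)\,dD_Y(v)}{\mathbb P_n\,w_{\hat\gamma}(v)R(v)}\Big\}.\tag{3}$$
These formulas need no smoothing or iteration. Write $\bar z(t)=E\{Z(t)\mid T\ge t\}$. We use two regularity conditions.

**(C1)** $S(1)>0$. Also, $|Z(0)|$ and the total variation of $Z$ are at most a constant times one plus the number of NCO events.

**(C2)** The matrix $J=E\int_0^1R\,(Z-\bar z)\,dN^\top$ is nonsingular.

For the default instrument, $J=\int_0^1P(T\ge t)\operatorname{Cov}\{\Lambda(t),\lambda(t)\mid T\ge t\}\,dt$. Condition (C2) therefore asks that past NCO events predict new ones, which can be checked in the data.

**Theorem 2 (Asymptotic linearity).** *Suppose Assumptions 1–4 and (C1)–(C2) hold, and let $H_Y$ be the marginal cumulative hazard of $Y$. Uniformly in $t\in[0,1]$,*
$$\hat S(t)-S(t)=\mathbb P_n\phi_t+o_p(n^{-1/2}),$$
*where*
$$\phi_t=-S(t)\int_0^t\frac{w_\gamma\,(dD_Y-R\,dH_Y)}{G_0\,S}+\eta(t)^\top J^{-1}\int_0^1(Z-\bar z)\,dM,$$
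$$dM=dD_C-R\,(\alpha\,dt+\gamma^\top dN),\qquad \eta(t)=\int_0^tS(v)\operatorname{Cov}\{\lambda(v),I(Y>t)\mid Y>v\}\,dv.$$
*The process $\sqrt n(\hat S-S)$ converges weakly to a mean-zero Gaussian process, and the nonparametric bootstrap estimates its law consistently.*

If the infection risk is positive in both arms, the delta method gives confidence intervals for the log relative risk and for prevention efficacy.

### 2.4 Optimal rates for general dropout hazards

We next ask what is possible without additivity. Let $K=1$, fix $0<b<B$, and suppose that the dropout hazard is $g\{\lambda(t)\}$ for a continuous *link* $g:[b,B]\to[0,\infty)$. We begin by giving the analyst exact knowledge of $g$ and smooth exposure paths.

Fix $s,L>0$ and put $p=\lceil s\rceil-1$. Let $\mathcal H$ consist of the $p$ times differentiable paths $\lambda:[0,1]\to[b,B]$ with
$$|\lambda^{(p)}(t)-\lambda^{(p)}(t')|\le L|t-t'|^{s-p}.$$
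Let $\mathcal P$ contain every distribution that satisfies Assumption 2, has dropout hazard $g\{\lambda(t)\}$ given $(\lambda,Y)$, and has $\lambda\in\mathcal H$ almost surely. The minimax risk and its exponent are
$$\mathcal R_n=\inf_{\tilde S}\sup_{P\in\mathcal P}E_P|\tilde S-S(1)|,\qquad r(g,s)=\sup\{r\ge0:\mathcal R_n=O(n^{-r})\}.$$

For a polynomial link $g(u)=\sum_{l=0}^k\theta_lu^l$ with unknown coefficients, we use an analogue of (C2).

**(C3)** The vector $\theta$ lies in a known compact set $\Theta$. For a known bounded function $Z_0\in\mathbb R^{k+1}$ of the NCO events in $[0,1/4]$, the matrix
$$J_0=E\Big[Z_0\int_{1/2}^1R(t)\,\{1,\lambda(t),\dots,\lambda(t)^k\}\,dt\Big]$$
has smallest singular value at least a fixed positive constant.

**Theorem 3 (Minimax rates).** *For every continuous link $g$ and every $s>0$,*
$$r(g,s)=\begin{cases}\dfrac12&\text{if $g$ is affine},\\[2mm] \min\Big\{\dfrac1k,\ \dfrac{ks}{2ks+k-1}\Big\}&\text{if $g$ is a polynomial of degree $k\ge2$},\\[3mm] 0&\text{if $g$ is not a polynomial}.\end{cases}$$
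*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $g$ is affine. For degree $k\ge2$, the same exponent is attained without knowledge of the coefficients, uniformly over distributions satisfying (C3).*

The two terms in the minimum have different sources. The term involving $s$ comes from brief fluctuations in exposure, which alter retention under a nonlinear link but barely alter the law of the NCO events. The term $1/k$ comes from the difficulty of estimating high moments of exposure from small counts. Smoothness does not remove it.

For Lipschitz exposure paths, quadratic, cubic and quartic links have exponents $2/5$, $1/3$ and $1/4$. The log-linear link $g(u)=e^{\theta_0+\theta_1u}$ with $\theta_1\ne0$ admits no polynomial rate, even when its coefficients are known. The same is true of a non-integer power of exposure.

## 3 Numerical Illustration

The following values are calculated from large-sample formulas. Suppose exposure is constant in time, with $\lambda=4$ for 20% of participants and $\lambda=1/4$ for the rest, so that $E\lambda=1$. The primary hazard is $\varepsilon\lambda$ in both arms, with $\varepsilon=0.03$. The infection risk is then 2.86% and the true efficacy is zero. Let the dropout hazard be $\gamma$ under placebo and $\gamma\lambda$ under treatment.

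In the treated arm, the Kaplan–Meier estimator of $S(1)$ converges to $\{Ee^{-(\varepsilon+\gamma)\lambda}\}^{\varepsilon/(\varepsilon+\gamma)}$. Estimator (3) is consistent in both arms.

To assess its cost, let $\varepsilon\to0$. Apart from the jump at an observed infection, every term of $\phi_1$ is $O(\varepsilon)$ in $L^2$. Since $E\{w_\gamma(t)^2\mid\lambda\}=e^{(2\gamma+\gamma^2)\lambda t}$, the asymptotic variance in the treated arm is $\varepsilon V(\gamma+\gamma^2)+o(\varepsilon)$, where $V(x)=E(e^{x\lambda}-1)/x$. An oracle who observes exposure and uses the true inverse probability weights has variance $\varepsilon V(\gamma)+o(\varepsilon)$.

| $\gamma$ | $P(C\le1)$, placebo | $P(C\le1)$, treated | Limiting efficacy, Kaplan–Meier | Limiting efficacy, (3) | Variance relative to oracle as $\varepsilon\to0$ |
|---|---|---|---|---|---|
| 0.1 | 9.5% | 8.6% | 10.1% | 0 | 1.02 |
| 0.2 | 18.1% | 14.9% | 18.7% | 0 | 1.08 |
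| 0.4 | 33.0% | 23.6% | 31.9% | 0 | 1.47 |

In the middle row, the arms have similar dropout rates, yet an inert product appears about 19% efficacious. About one NCO event per participant removes the bias, with a variance close to that of the oracle.

## 4 Discussion

Recurrent negative control infections can take the place of measured exposure in correcting for dropout. They identify the survivor function under arbitrary dependence of dropout on exposure history. They support ordinary large-sample inference under an additive hazard, and Theorem 3 shows that no other link permits uniform root-$n$ estimation.

Several ingredients come from earlier work. That a mixture of Poisson processes determines the law of its intensity is classical [12]. Weights that are conditionally unbiased for an unobservable inverse probability appear in work on measurement error [13] and in proximal inference [10]. Equation (2) is an instrumented version of the Lin–Ying estimator [14], and using one process at different times as two proxies has precedent in partially observed decision processes [15]. The upper bound in Theorem 3 adapts multiresolution expansions for integral functionals [16, 17]. The lower bounds use moment matching [18, 19]. To our knowledge, the identification theorem, estimator (3) and the classification of rates are new.

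The assumptions are substantive. Assumption 2 excludes an NCO that raises susceptibility to the target pathogen. This is a concern for some sexually transmitted infections and should guide the choice of NCO. Assumption 3 excludes common causes of dropout and infection that NCO incidence does not reflect.

Some checks are available. Different instruments in (2) must estimate the same $\gamma$. Also, our theorems do not use the absence of a treatment effect on the NCO, so that property can serve as a test. Suppose surveillance continues after primary infection and Assumptions 2–4 continue to hold. Then the $w_\gamma$-weighted NCO rate among retained participants is $E\lambda(t)$, which must agree between arms for a valid negative control.

We have not shown that (3) is semiparametrically efficient, and we have not studied it in simulations or trial data. Our lower bounds use primary infections that occur at the landmark, so a model for the primary hazard might permit faster rates. We also assume exactly recorded NCO times. Infections detected only at scheduled visits need further work.

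## A Key proofs

Throughout, $c$ denotes a positive constant that may change between occurrences. We extend $N$ beyond $T$ by an auxiliary Poisson process with intensity $\lambda$. This leaves the observed data unchanged and makes $N$ independent of $(Y,C)$ given $\lambda$. For bounded $f=(f_1,\dots,f_K)$, the Poisson generating functional is
$$E\Big[\prod_{j=1}^K\ \prod_{x\in N_j,\ x\le t}\{1+f_j(x)\}\ \Big|\ \lambda,Y,C\Big]=\exp\int_0^tf^\top d\Lambda.\tag{4}$$
Here $x\in N_j$ ranges over event times, and $t$ may depend on $(Y,C)$.

### A.1 A pair of trials

Let $K=1$, let $g$ be a link, and put
$$F(\lambda)=\exp\int_0^1g\{\lambda(t)\}\,dt.$$
Take two probability laws $\mu_+,\mu_-$ on paths. Let $\Pi_\pm$ be the law of $N$ on $[0,1]$ when $\lambda\sim\mu_\pm$. Put $\zeta=\mu_+F+\mu_-F$, so that $2\le\zeta\le2e^{\|g\|_\infty}$.

Draw a sign $\sigma$ and a path $\lambda$ from the joint law $F(\lambda)\mu_\sigma(d\lambda)/\zeta$. Given these, generate $C$ with hazard $g\{\lambda(t)\}$ and, independently, $N$ with intensity $\lambda$. In trial $P^+$, set $Y=2$ if $\sigma=+$ and $Y=1$ otherwise. In trial $P^-$, reverse these values. Three facts follow.

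1. Under $P^\pm$, $S(1)=\mu_\pm F/\zeta$.
2. On $\{C<1\}$, the observed data have the same sub-probability law in both trials.
3. On $\{C>1\}$, the sub-probability law of $(\sigma,N)$ is $\Pi_\sigma/\zeta$, because $P(C>1\mid\lambda)=1/F(\lambda)$.

Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 1.** *If $\mu_\pm$ are supported on $\mathcal H$ and $nh^2(\Pi_+,\Pi_-)\le1/4$, then $\mathcal R_n\ge c|\mu_+F-\mu_-F|$, where $c$ depends only on $g$.*

*Proof.* By facts 2 and 3, the observed laws have squared Hellinger distance $2h^2(\Pi_+,\Pi_-)/\zeta\le h^2(\Pi_+,\Pi_-)$. Since $h^2$ is subadditive over products and total variation is at most $h$, the $n$-sample laws are within $1/2$ in total variation. The two absolute-error risks of any estimator therefore sum to at least half the difference between the two targets. Now apply fact 1. ∎

### A.2 Proposition 1

(a) Let $U$ take two distinct positive values with equal probability, both small enough to respect the bounds involving $B$. Let $\mu_-$ be the law of the constant path $\lambda\equiv U$. Let $\mu_+$ be the point mass at $\lambda(t)=E(Ue^{-Ut})/E(e^{-Ut})$.

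Under both $\Pi_+$ and $\Pi_-$, the first event has survivor function $Ee^{-Ut}$. By facts 2 and 3, the first-event data have the same law under $P^+$ and $P^-$. However, strict convexity of $x\mapsto x^{-\gamma}$ gives
$$\mu_+F=(Ee^{-U})^{-\gamma}<Ee^{\gamma U}=\mu_-F.$$
By fact 1, the targets differ.

(b) Let $\lambda\equiv U$, with $N$ and $C$ independent given $U$. In the first trial, set $Y=2$ if $U$ takes its larger value and $Y=1$ otherwise. Define $\pi(N)=P(Y=2\mid N)$ and $\pi^*(N)=P(Y=2\mid N,C>1)$ in this trial. Retention is less likely at the larger value of $U$, so Bayes' rule gives $\pi^*(N)<\pi(N)$.

In the second trial, keep the law of $(U,N,C)$. Given these variables, set $Y=2$ with probability $\pi^*(N)$ and $Y=1$ otherwise. The observed laws agree, but the targets are $E\pi(N)$ and $E\pi^*(N)$. ∎

### A.3 Theorem 1

**Step 1: recovering the law of the stopped exposure history.** Let $\mathcal X$ be the set of pairs $(t,\ell)$ with $t\in[0,1]$ and $\ell:[0,1]\to\mathbb R^K$, where each coordinate of $\ell$ starts at zero, is nondecreasing and $B$-Lipschitz, and is constant after $t$. With the metric $|t-t'|+\|\ell-\ell'\|_\infty$, this space is compact by Arzelà–Ascoli.

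Let $\mathcal V$ be the product of $\mathcal X$ with the three possible values of $\Delta=(\Delta_Y,\Delta_C,\Delta_E)$. Let $Q$ be the law of $(T,\Lambda^T,\Delta)$ on $\mathcal V$. Consider the functions
$$\varphi(t,\ell,\delta)=I(\delta=\delta_0)\,t^m\exp\int_0^tf^\top d\ell,$$
where $m\ge0$ is an integer and $f$ is a step function with rational values and breakpoints. They form a countable family of continuous functions. Their span is an algebra that contains the constants and separates points, so it is dense in $C(\mathcal V)$ by Stone–Weierstrass.

Replacing the exponential by the product in (4) gives an observable unbiased estimator of $Q\varphi$. Hence the law of $O$ determines $Q$.

By (4) with $2f_j+f_j^2$ in place of $f_j$, each of these estimators has a second moment bounded in terms of $(f,K,B)$. Enumerate the functions as $\varphi_i$, and rescale them so that $|\varphi_i|\le1$ and the second moments are at most one. Then
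$$d(Q,Q')=\sum_{i\ge1}2^{-i}|Q\varphi_i-Q'\varphi_i|$$
metrizes weak convergence. Let $\hat Q$ minimize the corresponding distance to the sample averages, to within $1/n$, over a countable dense set of laws. The triangle inequality gives $E\,d(\hat Q,Q)\le3n^{-1/2}$.

The Wasserstein distance $W_1$ metrizes the same compact space of laws, so the two metrics are uniformly equivalent. Consequently $E\,W_1(\hat Q,Q)\le\delta_n$ for a positive sequence $\delta_n\to0$ depending only on $(K,B)$.

**Step 2: identifying the target.** For Borel $u:\mathcal X\to[0,B]$, put $\|u\|_Q^2=E\int_0^Tu(t,\Lambda^t)^2dt$ and define two functions on $\mathcal V$:
$$\mathcal L_u=\int_0^Tu(t,\Lambda^t)^2dt-2\Delta_C\,u(T,\Lambda^T),\qquad \Psi_u=\Delta_E\exp\int_0^Tu(t,\Lambda^t)\,dt.$$
Conditioning on $(\lambda,Y)$ and using Assumption 3 gives $E\{\Delta_Cu(T,\Lambda^T)\}=E\int_0^Tug\,dt$. Therefore
$$Q\mathcal L_u=\|u-g\|_Q^2-\|g\|_Q^2.$$
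Assumption 3 also gives $Q\Psi_g=S(1)$, and so
$$|Q\Psi_u-S(1)|\le e^B\|u-g\|_Q.$$
Thus $S(1)=Q\Psi_u$ for every minimizer $u$ of $Q\mathcal L_u$. Since $Q$ is identified, so is $S(1)$.

**Step 3: consistency.** Let $\mathcal G_n$ contain the functions $\mathcal X\to[0,B]$ with Lipschitz constant at most $m_n=1+\delta_n^{-1/2}$. For $u\in\mathcal G_n$, both $\mathcal L_u$ and $\Psi_u$ are $cm_n$-Lipschitz on $\mathcal V$. Hence
$$\sup_{u\in\mathcal G_n}\big\{|(\hat Q-Q)\mathcal L_u|+|(\hat Q-Q)\Psi_u|\big\}\le cm_nW_1(\hat Q,Q)=o_p(1).$$
Let $\hat g$ minimize $\hat Q\mathcal L_u$ to within $1/n$ over a countable dense subset of $\mathcal G_n$. Then
$$\|\hat g-g\|_Q^2\le\inf_{u\in\mathcal G_n}\|u-g\|_Q^2+o_p(1).$$
The infimum tends to zero. Indeed, Lipschitz functions are dense in $L^2$ of any finite Borel measure on $\mathcal X$, and truncation to $[0,B]$ cannot increase the error. It follows that $\hat Q\Psi_{\hat g}\to S(1)$ in probability. ∎

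### A.4 Theorem 2

**Population identities.** Equation (1) follows from Assumptions 3–4 and (4), applied with $f\equiv\gamma$ at times $t$ and $Y$. The population weighted hazard is therefore $H_Y$.

Given $(\lambda,Y)$, the variables $N$ and $C$ are independent, and $Z(t)$ depends only on events before $t$. Put $z(t)=E\{Z(t)\mid\lambda\}$ and $y(t)=E\{R(t)\mid\lambda,Y\}$. Then
$$E\int Z\,dD_C=E\int zy\,(\alpha+\gamma^\top\lambda)\,dt,\qquad E\int RZ\,dN^\top=E\int zy\,\lambda^\top dt.$$
Hence $E\int Z\,dM=0$. The same calculation with a deterministic integrand gives $EM(t)=0$ for all $t$. Because $E\{R(Z-\bar z)\}=0$, the population version of (2) equals $\gamma$.

**Weak convergence.** The estimator is a function of the sample averages of
$$R(t),\quad R(t)Z(t),\quad D_C(t),\quad N(t\wedge T),\quad R(t)w_{\gamma'}(t),\quad \int_0^tw_{\gamma'}dD_Y,\quad \int Z\,dD_C,\quad \int RZ\,dN^\top,$$
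where $t\in[0,1]$ and $\gamma'$ ranges over a compact neighborhood of $\gamma$. Their magnitudes, total variations in $t$ and Lipschitz constants in $\gamma'$ are bounded by $c^{1+|N(1)|}$, which has all moments.

For fixed $\gamma'$, write each process as a difference of two monotone processes. Each monotone part has $O(1/\epsilon)$ brackets of $L^1$ size $\epsilon$. The moment bound converts these to polynomially many $L^2$ brackets, and a grid in $\gamma'$ preserves the polynomial count. The whole class is therefore Donsker.

The maps $(u,H)\mapsto\int u\,dH$ and $H\mapsto\prod(1-dH)$ are Hadamard differentiable in the supremum norm, on sets where $H$ has uniformly bounded variation, at points where $u$ has bounded variation [20, Lemmas 3.9.17 and 3.9.30]. Our population denominators are bounded away from zero by (C1), and $J$ is invertible by (C2). Evaluation at $\gamma'=\hat\gamma$ is Hadamard differentiable tangentially to the support of the Gaussian limit. This holds because the population functions are smooth in $\gamma'$, and the limit paths are continuous in $\gamma'$, both uniformly in $t$.

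The functional delta method and its bootstrap version [20, Theorems 3.9.4 and 3.9.11] now give asymptotic linearity, weak convergence and bootstrap consistency. It remains to compute the derivative.

**The influence function.** Let $\hat J$ be the matrix inverted in (2). Since $\mathbb P_nR(Z-\bar Z)=0$,
$$\hat\gamma-\gamma=\hat J^{-1}\,\mathbb P_n\int(Z-\bar Z)\,dM.$$
The derivative with respect to $\bar Z$ vanishes because $EM\equiv0$. Thus $\hat\gamma$ has influence function $J^{-1}\int(Z-\bar z)\,dM$.

With $\gamma$ held fixed, the weighted hazard estimator has influence function with increments
$$\frac{w_\gamma(v)\{dD_Y(v)-R(v)\,dH_Y(v)\}}{G_0(v)S(v-)}.$$
The derivative of the product integral maps a hazard perturbation $\xi$ to $-S(t)\int_0^t\{S(v-)/S(v)\}\,d\xi(v)$. This gives the first term of $\phi_t$.

Differentiating (4) gives $E\{\partial_\gamma w_\gamma(v)\mid\lambda,Y,C\}=\Lambda(v)e^{\gamma^\top\Lambda(v)}$. Put $dM_Y(v)=dI(Y\le v)-I(Y\ge v)\,dH_Y(v)$. The derivative of the population curve with respect to the weighting parameter is then
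$$-S(t)\,E\int_0^t\Lambda(v)\,\frac{dM_Y(v)}{S(v)}.$$
Since $d\{I(Y>v)/S(v)\}=-dM_Y(v)/S(v)$, Fubini's theorem turns this into
$$\int_0^tE\Big[\lambda(v)\Big\{I(Y>t)-I(Y>v)\frac{S(t)}{S(v)}\Big\}\Big]dv=\eta(t).$$
This gives the second term. ∎

### A.5 Theorem 3: upper bounds

We have $S(1)=E\{\Delta_EF(\lambda)\}$. For any function $W$ of $N$ on $[0,1]$, Assumption 2 gives
$$E|\mathbb P_n\Delta_EW-S(1)|\le\sup_{\lambda\in\mathcal H}|E_\lambda W-F(\lambda)|+n^{-1/2}\sup_{\lambda\in\mathcal H}(E_\lambda W^2)^{1/2},\tag{5}$$
where $E_\lambda$ is expectation under intensity $\lambda$. If $g(u)=\theta_0+\theta_1u$, then $W=e^{\theta_0}(1+\theta_1)^{N(1)}$ has zero bias and bounded second moment, so $\mathcal R_n=O(n^{-1/2})$. Now let $g$ have degree $k\ge2$.

**Lemma 2.** *For $f\in L^2([0,1]^d)$, let $\mathcal U(f)$ be the sum of $f$ over ordered $d$-tuples of distinct NCO event times. If $0\le\lambda\le B$, then*
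$$E_\lambda\mathcal U(f)=\int f\lambda^{\otimes d},\qquad E_\lambda\mathcal U(f)^2\le c^d\,d!\,\|f\|_2^2,$$
*where $c$ depends only on $B$.*

*Proof.* The first identity is the factorial moment formula for a Poisson process [12]. Symmetrizing $f$ preserves $\mathcal U(f)$ and does not increase its norm. For symmetric $f$, classify pairs of tuples by the number $j$ of shared events:
$$E_\lambda\mathcal U(f)^2=\sum_{j=0}^d\binom dj^2j!\int\Big(\int f\lambda^{\otimes(d-j)}\Big)^2\lambda^{\otimes j}.$$
By Cauchy–Schwarz, each integral is at most $(1\vee B)^{2d}\|f\|_2^2$. Finally, $\sum_j\binom dj^2\le4^d$. ∎

**Step 1: expanding the cumulative dropout hazard.** Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree at most $p$ on dyadic intervals of length $2^{-j}$. Put $\mathcal D_0=P_0$ and $\mathcal D_j=P_j-P_{j-1}$. These are orthogonal projections, and their kernels satisfy
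$$\int\mathcal D_j(t,x)^2dx=\mathcal D_j(t,t)\le P_j(t,t)\le c2^j.$$
The $P_j$ are uniformly bounded in supremum norm. Taylor's theorem therefore gives $\|\mathcal D_j\lambda\|_\infty\le c2^{-js}$ and $\lambda=\sum_j\mathcal D_j\lambda$ for $\lambda\in\mathcal H$.

For a tuple $\beta=(j_1,\dots,j_l)$ of nonnegative integers with $1\le l\le k$, define
$$f_\beta(x_1,\dots,x_l)=\int_0^1\theta_l\prod_{i=1}^l\mathcal D_{j_i}(t,x_i)\,dt,\qquad q_\beta(\lambda)=\int f_\beta\lambda^{\otimes l},\qquad a_\beta=2^{s(j_1+\dots+j_l)}.$$
Then $\int_0^1g(\lambda)\,dt=\theta_0+\sum_\beta q_\beta(\lambda)$.

To bound $\|f_\beta\|_2^2$, integrate first over the variable with the largest index, using the fact that a projection is an $L^2$ contraction. Apply the kernel bound to the remaining variables. The result is at most $c\,2^{\sum_i j_i-\max_i j_i}$. Since $\max_ij_i\ge\sum_ij_i/k$, we obtain
$$|q_\beta(\lambda)|\le c\,a_\beta^{-1},\qquad \|f_\beta\|_2\le c\,a_\beta^{\kappa},\qquad \kappa=\frac{k-1}{2ks}.\tag{6}$$
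Also, $\sum_\beta a_\beta^{-\epsilon}<\infty$ for every $\epsilon>0$. These bounds do not use $\lambda\ge b$, and they remain valid if $\theta_l$ is a bounded function of $t$.

**Step 2: expanding its exponential.** For a sequence $\omega=(\beta_1,\dots,\beta_m)$ of length $m\ge0$, put
$$a_\omega=m!\prod_ia_{\beta_i},\qquad W_\omega=\frac1{m!}\,\mathcal U(f_{\beta_1}\otimes\dots\otimes f_{\beta_m}).$$
Both equal one when $m=0$. By Lemma 2, $E_\lambda W_\omega=\prod_iq_{\beta_i}(\lambda)/m!$. Hence $F(\lambda)=e^{\theta_0}\sum_\omega E_\lambda W_\omega$, and the series converges absolutely.

The tensor product has at most $km$ arguments, and $(km)!\le k^{km}(m!)^k$. Put $\rho=\max(k/2-1,\kappa)$. Lemma 2 and (6) give
$$|E_\lambda W_\omega|\le c^ma_\omega^{-1},\qquad (E_\lambda W_\omega^2)^{1/2}\le c^m(m!)^{k/2-1}\prod_ia_{\beta_i}^\kappa\le c^ma_\omega^\rho.$$
For every $\epsilon\in(0,1)$,
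$$\sum_\omega c^ma_\omega^{-\epsilon}=\sum_{m\ge0}\frac{\big(c\sum_\beta a_\beta^{-\epsilon}\big)^m}{(m!)^\epsilon}<\infty.$$
It follows that the finite sum $W=e^{\theta_0}\sum_{a_\omega\le y}W_\omega$ satisfies, uniformly on $\mathcal H$,
$$|E_\lambda W-F(\lambda)|\le c_\epsilon y^{-1+\epsilon},\qquad (E_\lambda W^2)^{1/2}\le c_\epsilon y^{\rho+\epsilon}.\tag{7}$$
Take $y=n^{1/(2+2\rho)}$ in (5). Since $\epsilon$ is arbitrary,
$$r(g,s)\ge\frac1{2+2\rho}=\min\Big\{\frac1k,\ \frac{ks}{2ks+k-1}\Big\}.$$

**Step 3: unknown coefficients.** As in Section A.4,
$$J_0\theta=e_0,\qquad e_0=E\{Z_0\Delta_CI(T>1/2)\}.$$
Use half of the sample to estimate $e_0$ and the first column of $J_0$ by averages.

For the other columns, condition on $(\lambda,Y,C,Z_0)$ with $T>1/2$, and put $\tau=T-1/4$. Rescaling $(1/4,T]$ to the unit interval gives a Poisson process with intensity $\tilde\lambda(x)=\tau\lambda(1/4+\tau x)$. This intensity is at most $B$ and satisfies the same Hölder bound. Moreover,
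$$\int_{1/2}^T\lambda^l\,dt=\int_0^1\tau^{1-l}I(1/4+\tau x>1/2)\,\tilde\lambda(x)^l\,dx.$$
The coefficient of $\tilde\lambda^l$ is observed and bounded. Apply Step 1 with this coefficient, and sum $\mathcal U(f_\beta)$ over tuples of length $l$ with $a_\beta\le y$. By (6), the resulting estimator of the integral obeys the bounds in (7). Multiplying by $Z_0I(T>1/2)$ and averaging gives $E\|\hat J_0-J_0\|\le c_\epsilon y^{-1+\epsilon}$.

Let $\hat\theta$ minimize $|\hat J_0\theta'-\hat e_0|$ over $\theta'\in\Theta$. By (C3),
$$|\hat\theta-\theta|\le c\,\big(\|\hat J_0-J_0\|+|\hat e_0-e_0|\big).$$
Apply Step 2 to the other half of the sample with coefficients $\hat\theta$. The constants in (7) are uniform on $\Theta$, and $F$ is Lipschitz in $\theta$ uniformly on $\mathcal H$. The risk is therefore still $O(y^{-1+\epsilon})$. ∎

### A.6 Theorem 3: lower bounds

The model contains a submodel with deterministic exposure and $Y\in\{1,2\}$. Estimating $S(1)$ there is at least as hard as estimating a Bernoulli mean, so $\mathcal R_n\ge cn^{-1/2}$. This settles the affine case. For the other cases we need one more lemma.

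**Lemma 3.** *Let $u\in[b,B]$, and let $\psi$ be a measurable function from a subinterval of $[0,1]$ to $[0,1]$. Let $\nu_\pm$ be probability laws on $[0,\bar v]$, with $\bar v\le B$, whose moments of order less than $m$ agree. Consider the two mixtures of Poisson processes on that subinterval with intensity $u+v\psi$ and $v\sim\nu_\pm$. Their squared Hellinger distance is at most*
$$c\,\frac{(\bar v^2\|\psi\|_2^2/u)^m}{m!},$$
*where $c$ depends only on $(b,B)$.*

*Proof.* Relative to constant intensity $u$, the likelihood ratio is
$$\xi_v=e^{-v\int\psi}\prod_{x\in N}\{1+v\psi(x)/u\}\ \ge\ e^{-B}.$$
By (4), $E_u\xi_v\xi_{v'}=\exp(vv'\|\psi\|_2^2/u)$. Put $\xi_\pm=\int\xi_v\,d\nu_\pm$. Then
$$h^2\le e^BE_u(\xi_+-\xi_-)^2=e^B\sum_{j\ge m}\frac{(\|\psi\|_2^2/u)^j}{j!}\Big\{\int v^j\,d(\nu_+-\nu_-)\Big\}^2.$$
Each moment difference is at most $\bar v^j$ in absolute value. Finally, $\sum_{j\ge m}x^j/j!\le e^xx^m/m!$, and here $x\le B^2/b$. ∎

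Fix a smooth, nonzero function $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. For $u\in[b,B)$ and an integer $q\ge1$, consider the paths
$$\lambda(t)=u+\sum_{i=0}^{q-1}v_i\,\chi(qt-i),\qquad 0\le v_i\le\bar v_q:=\min(B-u,\ c_0q^{-s}).\tag{8}$$
The sum has derivatives of orders $p$ and $p+1$ bounded by $c\bar v_qq^p$ and $c\bar v_qq^{p+1}$. All these paths therefore lie in $\mathcal H$ if $c_0=c_0(\chi,s,L)$ is small enough. For such paths,
$$F(\lambda)=\prod_{i=0}^{q-1}e^{\Phi_u(v_i)/q},\qquad \Phi_u(v)=\int_0^1g\{u+v\chi(t)\}\,dt.$$

**Part 1: if $g$ has degree $k\ge2$, then $\mathcal R_n\ge cn^{-ks/(2ks+k-1)}$.**

Take $u=b$ and $q$ large, so that $\bar v_q=c_0q^{-s}$. Let $\nu_+$ put mass $2^{1-k}\binom kj$ at $j\bar v_q/k$ for even $j\in\{0,\dots,k\}$, and let $\nu_-$ do the same for odd $j$. By the mean value theorem for finite differences, every smooth $f$ satisfies
$$|\nu_+f-\nu_-f|=2^{1-k}(\bar v_q/k)^k\,|f^{(k)}(v^*)|\quad\text{for some }v^*\in[0,\bar v_q].\tag{9}$$
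In particular, the moments of order less than $k$ agree.

Let $\mu_\pm$ be the law of (8) with $v_0,\dots,v_{q-1}$ drawn independently from $\nu_\pm$. The NCO processes on the $q$ subintervals are then independent. Lemma 3 and subadditivity give
$$h^2(\Pi_+,\Pi_-)\le cq\,(\bar v_q^2/q)^k\le cq^{-(2ks+k-1)}.$$

The polynomial $\Phi_u$ has nonzero leading coefficient $\theta_k\int\chi^k$. For $f=e^{\Phi_u/q}$, we have $f^{(k)}=\Phi_u^{(k)}/q+O(q^{-2})$ uniformly on $[0,\bar v_q]$. Thus (9) gives $|\nu_+f-\nu_-f|\ge c\bar v_q^k/q$ for large $q$. Since $\nu_\pm f\ge1$,
$$|\mu_+F-\mu_-F|=|(\nu_+f)^q-(\nu_-f)^q|\ge q\,|\nu_+f-\nu_-f|\ge cq^{-ks}.$$
Choose $q=\lceil c_1n^{1/(2ks+k-1)}\rceil$ with $c_1$ large, and apply Lemma 1.

**Part 2: if $\mathcal R_n=O(n^{-r})$ for some $r>0$, then $g$ is a polynomial of degree at most $1/r$.**

*A statistical rate forces fast polynomial approximation.* Fix $u$ and $q$. Constants in this part may depend on them. Let $e_m$ be the error of best uniform approximation to $f=e^{\Phi_u/q}$ on $[0,\bar v_q]$ by polynomials of degree at most $m$.

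If $e_m>0$, the Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates these polynomials and integrates $f$ to $e_m$. Its total mass is zero, so it equals $(\nu_+-\nu_-)/2$ for probability laws $\nu_\pm$ with the same first $m$ moments.

In (8), draw $v_0$ from $\nu_\pm$ and set the other coefficients to zero. Then $|\mu_+F-\mu_-F|\ge2e_m$, while Lemma 3 gives $h^2(\Pi_+,\Pi_-)\le c_2^m/m!$ for $m\ge1$. Apply Lemma 1 with $n=\lfloor m!/(4c_2^m)\rfloor$. For all large $m$,
$$e_m\le c^m(m!)^{-r}.\tag{10}$$

*Fast approximation forces an entire extension.* Let $p_m$ be a best approximating polynomial. By Bernstein's growth inequality, a polynomial of degree $m$ bounded by one on $[0,\bar v_q]$ has modulus at most $\{c(1+|z|)\}^m$ at any complex $z$. Hence
$$|p_{m+1}(z)-p_m(z)|\le2e_m\{c(1+|z|)\}^{m+1}.$$
For $x>0$ we have $(2x)^m/(m!)^r\le\exp\{r(2x)^{1/r}\}$, and therefore
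$$\sum_{m\ge0}\frac{x^m}{(m!)^r}\le2\exp\{r(2x)^{1/r}\}.$$
Together with (10), this shows that $p_m$ converges locally uniformly to an entire function $f_q$ of order at most $1/r$. This function equals $e^{\Phi_u/q}$ on $[0,\bar v_q]$.

*The extension has no zeros.* The identity $f_q^{\,q}=f_1$ holds on an interval, so it holds on $\mathbb C$. The multiplicity of any zero of $f_1$ would thus be divisible by every $q$. Since $f_1$ is not identically zero, it has no zeros.

By Hadamard's factorization theorem, a zero-free entire function of order at most $1/r$ is the exponential of a polynomial of degree at most $d=\lfloor1/r\rfloor$. Thus, for every $u\in[b,B)$, the function $\Phi_u$ is a polynomial of degree at most $d$ on $[0,\min(B-u,c_0)]$.

*The link is a polynomial.* Let $g_\delta$ be the convolution of $g$ with a smooth probability density supported in $[-\delta,\delta]$. For $u\in[b+\delta,B-2\delta]$ and $0\le v\le\min(\delta,c_0)$, the function
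$$v\mapsto\int_0^1g_\delta\{u+v\chi(t)\}\,dt$$
is an average of the functions $\Phi_{u'}$ with $|u'-u|\le\delta$. It is therefore a polynomial of degree at most $d$. Taking $d+1$ right derivatives at zero gives
$$g_\delta^{(d+1)}(u)\int\chi^{d+1}=0.$$
So $g_\delta$ is a polynomial of degree at most $d$ on $[b+\delta,B-2\delta]$. As $\delta\to0$, $g_\delta$ converges to $g$ locally uniformly on $(b,B)$. Hence $g$ is a polynomial of degree at most $d$.

Part 2 shows that $r(g,s)=0$ for every non-polynomial link, and that $r(g,s)\le1/k$ for a link of degree $k$. Together with Part 1 and Section A.5, this proves Theorem 3. ∎
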